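\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Optimal Approximation Rate of ReLU Networks\\ via Piecewise Translations of the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Shen, Yang, and Zhang: ReLU networks of width $\mathcal O(\max\{d\lfloor N^{1/d}\rfloor,N+2\})$ and depth $\mathcal O(L)$ approximate every $f\in C([0,1]^d)$ within $\mathcal O\big(\sqrt d\,\omega_f((N^2L^2\log_3(N+2))^{-1/d})\big)$ in $L^p$, $1\le p\le\infty$. The proof uses one elementary operation, which cuts the plane along a $b\times b$ grid and translates each rectangle by an integer vector. Two hidden layers of width $4b$ perform it away from the cuts. Apart from affine maps, and a final median when $p=\infty$, the network consists of copies of this operation. All constants of the original theorem are improved.
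\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks can approximate any continuous function on a cube \cite{Cybenko,Hornik}, and a basic quantitative question is how the error depends on their size. For $f\in C([0,1]^d)$, the answer is expressed through the modulus of continuity
\[
\omega_f(r):=\sup\big\{|f(\bmx)-f(\bm y)|:\ \bmx,\bm y\in[0,1]^d,\ \|\bmx-\bm y\|_2\le r\big\}.
\]
Yarotsky \cite{Yar18} obtained the rate $\omega_f(L^{-2/d})$ for ReLU networks of fixed width and depth $\mathcal O(L)$. Shen, Yang, and Zhang reached $\omega_f((NL)^{-2/d})$ with width $\mathcal O(N)$ \cite{SYZ20}, and then gained a logarithmic factor in $N$ \cite{SYZ22}. They also showed that this last rate is optimal on H\"older balls when either the width or the depth is fixed. Our purpose is to give a simpler proof of their main theorem, in the following form.

\begin{theorem}\label{thm:main}
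Let $f\in C([0,1]^d)$, $N,L\in\N^+$, and $p\in[1,\infty]$. Some ReLU network $\phi$ of width at most $C_1\max\{d\lfloor N^{1/d}\rfloor,\,N+2\}$ and depth $8L+C_2$ satisfies
\[
\|f-\phi\|_{L^p([0,1]^d)}\le 18\sqrt d\;\omega_f\Big(\big(N^2L^2\log_3(N+2)\big)^{-1/d}\Big).
\]
Here $(C_1,C_2)=(8,8)$ for $p<\infty$, and $(C_1,C_2)=\big(8(2d+1),\,8+2d\big)$ for $p=\infty$.
\end{theorem}

This contains \cite[Theorem 1.1]{SYZ22} for all $d,N,L,p$. The two statements differ only in the following bounds, and $8(2d+1)\le 8\cdot3^d<3^{d+3}$.

\begin{center}
\begin{tabular}{l|cc|cc|c}
 & \multicolumn{2}{c|}{$p<\infty$} & \multicolumn{2}{c|}{$p=\infty$} & error\\
 & $C_1$ & depth & $C_1$ & depth & prefactor\\ \hline
\cite[Theorem 1.1]{SYZ22} & $16$ & $11L+18$ & $3^{d+3}$ & $11L+18+2d$ & $131\sqrt d$\\
Theorem~\ref{thm:main} & $8$ & $8L+8$ & $8(2d+1)$ & $8L+8+2d$ & $18\sqrt d$
\end{tabular}
\end{center}

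The proof in \cite{SYZ22} locates the grid cell of the input and then fits a slowly varying sequence indexed by the cells. It uses seven lemmas on networks, two of them quoted from \cite{SYZ19}, and a theorem of \cite{LSYZ} for the uniform norm. The closest later work we know is by Nagler \cite{Nagler}, who proves the corresponding rate for H\"older balls of every order, with bounded weights, and simplifies the standard components along the way. His construction combines piecewise linear interpolation at $N^2L$ knots, digit extraction, a point-fitting recursion, interpolating bridges between the rows of the grid, and a median of $\mathcal O(d)$ networks. Part of that work serves higher smoothness and bounded weights, which are not at issue here.

We keep the plan of locating a cell and fitting a sequence, and simplify its execution in three ways.
\begin{enumerate}[(1)]
\item \emph{One network construction.} Locating the cell, retrieving stored data, and decoding it are all done by piecewise translations of the plane. A single formula, \eqref{eq:table}, turns these maps into networks. We need no interpolation theorem for $N^2L$ knots, no exchange of width for depth, and no separate network for extracting bits or adding them.
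\item \emph{One integer per block.} The initial value of a block of the sequence, its increments, and the running sum share one integer. Decoding is then a single identity, \eqref{eq:decode}, which takes the place of Lemmas 4.4--4.7 of \cite{SYZ22}.
\item \emph{No bridges between rows.} After $f$ is made periodic by reflection, its grid values already vary slowly in lexicographic order. The auxiliary samples inserted in \cite{SYZ22,Nagler} become unnecessary.
\end{enumerate}

Several ingredients are borrowed. Storing many digits in one weight is the bit extraction method of \cite{BMM}, and reading several digits per layer appears in \cite{BHLM}. Yarotsky used ternary codes of increments in \cite{Yar18}, and a list of all short increment patterns, to gain a logarithm, in \cite{Yar17}. Formula \eqref{eq:table} is a version of the two-layer selection device known from memorization \cite{Huang,YSJ}. Cells are located digit by digit in \cite{Siegel,Yang}, and piecewise affine maps of the plane are a classical model of computation \cite{KCG}. The trifling region comes from \cite{SYZ20}, and its removal by medians of shifted copies from \cite{LSYZ}. That $\mathcal O(d)$ networks suffice for the median is known \cite{Siegel,Nagler}, and the use of $2d+1$ diagonal shifts goes back to Kolmogorov \cite{Kolmogorov}. None of these results is assumed below.

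Section~\ref{sec:analysis} deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:gap}, an estimate outside a small region. Section~\ref{sec:gap} reduces that estimate to two propositions, which are proved in Section~\ref{sec:props}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Theoretical analysis}\label{sec:analysis}

After fixing notation, we show that it is enough to approximate $f$ away from the boundaries of the grid cells.

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item $\N^+$ is the set of positive integers, $\mu$ is Lebesgue measure, and $\sigma(t)=\max\{t,0\}$ acts on vectors coordinatewise.
\item $\NN(W,D)$ consists of the ReLU networks of width at most $W$ and depth $D$. These are the maps $\mathcal L_D\circ\sigma\circ\cdots\circ\mathcal L_1\circ\sigma\circ\mathcal L_0$ with affine $\mathcal L_i$ and at most $W$ neurons in each of the $D$ hidden layers.
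\item Composition adds depths and takes the larger width, and affine maps cost nothing. Placing networks of equal depth side by side adds their widths. Two neurons copy a number through a layer, since $t=\sigma(t)-\sigma(-t)$.
\item For $\delta\in(0,1)$, put $G_\delta:=\R\setminus\bigcup_{c\in\Z}(c-\delta,c)$. This set contains $\Z$ and is invariant under integer translations. For $K\in\N^+$ and a shift $s\in[0,\frac12)$, the \emph{trifling region} is
\[
\Omega(K,\delta,s):=\big\{\bmx\in[0,1]^d:\ Kx_i/2+s\notin G_\delta\ \text{for some } i\big\}.
\]
\end{itemize}
Subdividing a segment gives $\omega_f(kr)\le k\,\omega_f(r)$ for $k\in\N^+$. In particular, if $f$ is not constant, then $\omega_f(r)>0$ for all $r>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

The following statement is proved in Section~\ref{sec:gap}.

\begin{theorem}\label{thm:gap}
Let $f\in C([0,1]^d)$ and $N,L\in\N^+$. Set
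\[
J=N^2L^2\lfloor\log_3(N+2)\rfloor,\qquad K=\lfloor J^{1/d}\rfloor,\qquad \eps=\omega_f(2\sqrt d/K),
\]
and $W=8\max\{d\lfloor N^{1/d}\rfloor,\,N+2\}$. For all $\delta\in(0,1)$ and $s\in[0,\frac12)$ there is $\phi_{\delta,s}\in\NN(W,8L+8)$ with
\[
|f(\bmx)-\phi_{\delta,s}(\bmx)|\le2\eps\qquad\text{for }\bmx\in[0,1]^d\setminus\Omega(K,\delta,s).
\]
Moreover, $|\phi_{\delta,s}|$ is bounded by a constant independent of $\delta$ and $s$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants are networks, so let $f$ be nonconstant. Write $h=(N^2L^2\log_3(N+2))^{-1/d}$. Two uses of $\lfloor t\rfloor\ge t/2$ for $t\ge1$ give $1/K\le4h$, whence
\begin{equation}\label{eq:eps}
2\eps\le2\lceil8\sqrt d\,\rceil\,\omega_f(h)<18\sqrt d\,\omega_f(h).
\end{equation}

Suppose $p<\infty$. With $B$ independent of $\delta$, Theorem~\ref{thm:gap} yields
\[
\|f-\phi_{\delta,0}\|_{L^p([0,1]^d)}\le2\eps+B\,\mu\big(\Omega(K,\delta,0)\big)^{1/p}.
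\]
As $\delta\downarrow0$, the sets $\Omega(K,\delta,0)$ decrease to the empty set. By \eqref{eq:eps}, we can take $\phi=\phi_{\delta,0}$ with $\delta$ small.

Suppose $p=\infty$. Take $\delta=1/(4d+2)$, and let $\phi$ be the pointwise median of the $2d+1$ networks $\phi_{\delta,s}$ with $s\in\{0,\delta,\dots,2d\delta\}$. The distance between two of these shifts lies in $[\delta,\frac12)$, whereas the distance between two points outside $G_\delta$ is less than $\delta$ or greater than $1-\delta$. Hence, for any $\bmx\in[0,1]^d$ and each $i$, at most one shift has $Kx_i/2+s\notin G_\delta$. At least $d+1$ of the values $\phi_{\delta,s}(\bmx)$ therefore lie in $[f(\bmx)-2\eps,f(\bmx)+2\eps]$, and so does their median. Now \eqref{eq:eps} gives the error bound.

The median is computed by insertion sort. Inserting $y$ into $w_1\le\dots\le w_k$ produces the sorted list
\[
y-\sigma(y-w_1),\qquad w_{i-1}+\sigma(y-w_{i-1})-\sigma(y-w_i)\quad(2\le i\le k),\qquad w_k+\sigma(y-w_k).
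\]
This takes one hidden layer, with $k\le2d$ neurons $\sigma(y-w_i)$ and $2(2d+1)$ neurons that copy all the numbers. Thus $2d$ layers of width $6d+2\le W$ sort $2d+1$ numbers, and $\phi\in\NN\big((2d+1)W,\,8L+8+2d\big)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

\subsection{Key ideas of proving Theorem~\ref{thm:gap}}\label{sec:ideas}

We extend $f$ by reflection to a function of period $2$ in each variable, and sample it on a grid with $K$ points per period. The base-$K$ digits of an integer $j$ specify a grid point. Passing from $j$ to $j+1$ changes each digit by $0$ or $1$ modulo $K$, even when there is a carry. By periodicity, consecutive samples are close.

The network rounds the coordinates of its input, forms $j$ by a linear map, and returns the $j$-th sample rounded to a multiple of $\eps$. The next two propositions supply the first and the last of these operations.

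\begin{proposition}\label{prop:floor}
Let $b\ge2$ and $D\ge1$ be integers. For each $\delta\in(0,1)$ there is $\rho_\delta\in\NN(4b,2D)$ with $\rho_\delta(t)=\lfloor t\rfloor$ for $t\in[0,b^D)\cap G_\delta$. Moreover, $|\rho_\delta|$ is bounded on $\R$ by a constant independent of $\delta$.
\end{proposition}

\begin{proposition}\label{prop:fit}
Let $N,L\in\N^+$ and $J=N^2L^2\lfloor\log_3(N+2)\rfloor$. Let $a_0,\dots,a_J$ be nonnegative integers with $|a_j-a_{j-1}|\le1$ for $1\le j\le J$. Then some $\psi\in\NN(4N+8,6L)$ satisfies $\psi(j)=a_j$ for $j=0,\dots,J-1$.
\end{proposition}

\subsection{Detailed proof}

We may again take $f$ nonconstant, so that $\eps>0$. We may also take $f\ge0$, because an additive constant can be absorbed in the output bias.

\step{1}{Arrange the samples in a slowly varying sequence.}

The function $\tau(t)=\operatorname{dist}(t,2\Z)$ maps $\R$ to $[0,1]$, is $1$-Lipschitz and $2$-periodic, and is the identity on $[0,1]$. So $\widetilde f(\bmx):=f(\tau(x_1),\dots,\tau(x_d))$ extends $f$, has period $2$ in each variable, and satisfies
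\begin{equation}\label{eq:osc}
|\widetilde f(\bmx)-\widetilde f(\bm y)|\le\eps\qquad\text{whenever }\|\bmx-\bm y\|_\infty\le2/K.
\end{equation}
For $j=0,\dots,J$, define
\[
\bm p_j:=\frac2K\Big(j,\ \Big\lfloor\frac jK\Big\rfloor,\ \dots,\ \Big\lfloor\frac j{K^{d-1}}\Big\rfloor\Big)\in\R^d,
\qquad a_j:=\big\lfloor\widetilde f(\bm p_j)/\eps\big\rfloor\ge0.
\]
Since $\|\bm p_j-\bm p_{j-1}\|_\infty\le2/K$, \eqref{eq:osc} gives $|a_j-a_{j-1}|\le1$. Let $\psi$ be the network of Proposition~\ref{prop:fit} for this sequence.

\step{2}{Assemble the network.}

Let $b=2\lfloor N^{1/d}\rfloor\ge\max\{2,N^{1/d}\}$. From $\log_3(N+2)\le N$ and $L^2\le2^{L+1}$ we get
\[
K\le(N^3L^2)^{1/d}\le b^3L^2\le b^{L+4}.
\]
Take $\rho_\delta$ from Proposition~\ref{prop:floor} with $D=L+4$, and set
\[
\phi_{\delta,s}(\bmx):=\eps\,\psi\Big(\sum_{i=1}^dK^{i-1}\rho_\delta(Kx_i/2+s)\Big).
\]
This network has width at most $\max\{4bd,4N+8\}\le W$ and depth $2(L+4)+6L=8L+8$. It is bounded independently of $\delta$ and $s$, because $\rho_\delta$ is, and $\psi$ is a fixed continuous function.

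\step{3}{Bound the error.}

Let $\bmx\in[0,1]^d\setminus\Omega(K,\delta,s)$. Each number $Kx_i/2+s$ lies in $G_\delta$ and in $[0,\frac{K+1}2)\subseteq[0,K)$. So $\rho_\delta$ returns its integer part $\beta_i\in\{0,\dots,K-1\}$, and $|x_i-2\beta_i/K|\le2/K$.

The integer $j=\sum_iK^{i-1}\beta_i$ is less than $K^d\le J$, so $\phi_{\delta,s}(\bmx)=\eps a_j$. Also $\lfloor j/K^{i-1}\rfloor\equiv\beta_i\pmod K$, so periodicity gives $\widetilde f(\bm p_j)=\widetilde f(2\bm\beta/K)$, where $\bm\beta=(\beta_1,\dots,\beta_d)$. By \eqref{eq:osc},
\[
|f(\bmx)-\phi_{\delta,s}(\bmx)|\le|\widetilde f(\bmx)-\widetilde f(2\bm\beta/K)|+|\widetilde f(\bm p_j)-\eps a_j|\le2\eps .
\]
This proves Theorem~\ref{thm:gap}.\qed

\section{Proofs of propositions in Section~\ref{sec:ideas}}\label{sec:props}

Both propositions are proved by moving a point around the $(u,v)$-plane. We first describe the moves and their cost.

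\subsection{Basic results on piecewise translations}

\begin{definition}
Let $b\ge2$ be an integer. Cut each coordinate axis at no more than $b-1$ integers, assigning each cut point to the interval on its right. This divides $\R^2$ into at most $b\times b$ rectangles, some of them unbounded. A \emph{$b$-move} is a map $T:\R^2\to\R^2$ that translates each rectangle by its own vector in $\Z^2$. The translated rectangles may overlap.
\end{definition}

The intervals of the $u$-axis define \emph{columns} and those of the $v$-axis define \emph{rows}. Both are numbered $0,1,\dots$ in increasing order.

\begin{lemma}\label{lem:net}
Let $T$ be a composition of $D$ $b$-moves. For each $\delta\in(0,1)$, some $T_\delta\in\NN(4b,2D)$ agrees with $T$ on $G_\delta^2$. Moreover, $T_\delta(\bm z)-\bm z$ is bounded uniformly in $\bm z\in\R^2$ and $\delta$.
\end{lemma}

\begin{proof}
Every move maps $G_\delta^2$ into itself, so it suffices to treat $D=1$. For $c\in\Z$, the ramp
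\[
t\mapsto\big(\sigma(t-c+\delta)-\sigma(t-c)\big)/\delta
\]
takes values in $[0,1]$ and agrees on $G_\delta$ with the indicator of $[c,\infty)$. Taking differences of ramps and of the constants $0$ and $1$, we obtain for each interval $I$ of the grid a function $\chi_I$, with $|\chi_I|\le1$, that agrees on $G_\delta$ with the indicator of $I$.

Fix one of the two coordinates. Let $F_{I,I'}$ be that coordinate of the translation vector of $I\times I'$, let $C=\max|F_{I,I'}|$, and put
\begin{equation}\label{eq:table}
F_\delta(u,v):=-C+\sum_{I'}\sigma\Big(\sum_IF_{I,I'}\,\chi_I(u)+C\big(2\chi_{I'}(v)-1\big)\Big).
\end{equation}
Suppose $(u,v)\in G_\delta^2$ lies in $I_0\times I_0'$. The term $I'=I_0'$ equals $F_{I_0,I_0'}+C$, and every other term equals $\sigma(F_{I_0,I'}-C)=0$. Hence $F_\delta(u,v)=F_{I_0,I_0'}$. Since $|\chi_I|\le1$, the function $F_\delta$ is bounded on $\R^2$ independently of $\delta$.

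Define $T_\delta$ by adding to each coordinate its function $F_\delta$. The first hidden layer needs at most $4(b-1)$ neurons for the ramps, and the second at most $2b$ for the two sums \eqref{eq:table}. Four more neurons in each layer copy $u$ and $v$. The width is at most $\max\{4b,2b+4\}=4b$.
\end{proof}

From here on we only count moves. The next lemma is long division in base $b$.

\begin{lemma}\label{lem:div}
Let $b\ge2$ and $M,D\ge1$ be integers. Some composition of $D$ $b$-moves sends
\[
(u,v)\mapsto\big(u+\lfloor v/M\rfloor,\ v-M\lfloor v/M\rfloor\big)\qquad\text{for all }u\in\R,\ v\in[0,Mb^D).
\]
\end{lemma}

\begin{proof}
For $i=D-1,\dots,0$ in turn, cut the $v$-axis at $Mb^i,2Mb^i,\dots,(b-1)Mb^i$ and translate row $r$ by $rb^i(1,-M)$. This takes $v$ from $[0,Mb^{i+1})$ into $[0,Mb^i)$. In total we have added $q(1,-M)$ for an integer $q$ with $v-qM\in[0,M)$, so $q=\lfloor v/M\rfloor$.
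\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}

Apply Lemma~\ref{lem:net} to the map $T$ of Lemma~\ref{lem:div} with $M=1$. The first coordinate of $T_\delta(0,t)$ is the required $\rho_\delta(t)$.\qed

\subsection{Proof of Proposition~\ref{prop:fit}}

Put $b=N+2$, $n=\lfloor\log_3b\rfloor\ge1$, and $\ell=Ln$. Split the indices $0\le j<J$ into $N^2L$ blocks of length $\ell$ by writing
\[
j=m\ell+k,\qquad m=qN+r,\qquad 0\le k<\ell,\quad 0\le r<N,\quad 0\le q<NL.
\]
Fix an integer $H>\max\{a_0,\dots,a_J\}$. Block $m$ has the ternary digits
\[
e_i:=1+a_{m\ell+i}-a_{m\ell+i-1}\in\{0,1,2\},\qquad i=1,\dots,\ell.
\]
Consider the integers
\begin{equation}\label{eq:code}
z_\nu:=a_{m\ell+\min\{k,\nu\}}+H\sum_{i=\nu+1}^{\ell}e_i3^{\ell-i},\qquad\nu=0,\dots,\ell.
\end{equation}
The last of them is $z_\ell=a_j$. The first is nonnegative and depends only on $m$; we call it the \emph{code} $c_m:=z_0$ of the block. We shall find $3L$ $b$-moves, the same for all $j$, that act as follows:
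\begin{equation}\label{eq:route}
(-NL,\ j)\ \xrightarrow{\ L\text{ moves}\ }\ (q-NL,\ r\ell+k)\ \xrightarrow{\ L\text{ moves}\ }\ (c_m,\ k)\ \xrightarrow{\ L\text{ moves}\ }\ (a_j,\ k).
\end{equation}

\step{1}{Split the index.}

Use Lemma~\ref{lem:div} with $M=N\ell$ and $D=L$. It applies because $j<J=M\cdot NL$ and $NL\le(1+N)^L\le b^L$.

\step{2}{Retrieve the code.}

For each $g=1,\dots,L$, make one move. Cut the $u$-axis at the $N+1$ integers $-gN,\dots,-gN+N$, and the $v$-axis at $\ell,2\ell,\dots,(N-1)\ell$. Leave the two unbounded columns fixed. Each other column is given by $q-NL\le u<q-NL+1$ for some $q\in\{0,\dots,NL-1\}$; translate its rectangle in row $r$ by
\[
\big(c_{qN+r}-(q-NL),\ -r\ell\big).
\]
The point $(q-NL,\,r\ell+k)$ lies in a bounded column for exactly one $g$. It stays fixed until that move, which sends it to $(c_m,k)$. It stays fixed afterwards, since all $L$ moves fix the half-plane $u\ge0$.

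\step{3}{Decode $n$ increments per move.}

For each of the $L$ values $\nu=0,n,\dots,\ell-n$, we need a move that sends $(z_\nu,k)$ to $(z_{\nu+n},k)$. By \eqref{eq:code},
\begin{equation}\label{eq:decode}
z_{\nu+n}-z_\nu=\sum_{i=\nu+1}^{\nu+n}\Big((e_i-1)\,\mathbf 1_{\{k\ge i\}}-He_i3^{\ell-i}\Big).
\end{equation}
Let $P=H3^{\ell-\nu-n}$. Cut the $u$-axis at $P,2P,\dots,(3^n-1)P$, and the $v$-axis at $\nu+1,\dots,\nu+n$. This is allowed because $n+1\le3^n\le b$.

The row of $(z_\nu,k)$ determines all the indicators in \eqref{eq:decode}. In \eqref{eq:code}, the first term and the terms with $i>\nu+n$ are nonnegative and add up to at most $(H-1)+H(3^{\ell-\nu-n}-1)=P-1$. So the column of $(z_\nu,k)$ has number
\[
\lfloor z_\nu/P\rfloor=\sum_{i=\nu+1}^{\nu+n}e_i3^{\nu+n-i},
\]
whose ternary digits are $e_{\nu+1},\dots,e_{\nu+n}$. Thus the integer \eqref{eq:decode} depends only on the rectangle containing $(z_\nu,k)$. Translating each rectangle horizontally by this integer, and fixing any rectangle that is never visited, gives the move.

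\medskip
Let $T$ be the composition of the $3L$ moves in \eqref{eq:route}. By Lemma~\ref{lem:net}, the network $T_{1/2}\in\NN(4N+8,6L)$ agrees with $T$ on $\Z^2$. Define $\psi(t)$ as the first coordinate of $T_{1/2}(-NL,t)$. Then $\psi(j)=a_j$ for $0\le j<J$.\qed

\section{Conclusion and future work}\label{sec:conclusion}

We have proved the approximation theorem of \cite{SYZ22}, with smaller constants, by composing piecewise translations of the plane. Each factor of the rate can be read from \eqref{eq:route}. Retrieval takes $L$ moves that hold $N^2$ codes each, and decoding takes $L$ moves that read $\lfloor\log_3(N+2)\rfloor$ increments each. As in \cite{SYZ22}, the weights are unrestricted, and the codes can be exponentially large in $L$. It is natural to ask whether the bounded-weight and higher-order results of \cite{Nagler} also follow from a single operation of this kind.

\begin{thebibliography}{99}\small

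\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20(63) (2019), pp.~1--17.

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput., 10 (1998), pp.~2159--2173.

\bibitem{Cybenko} G.~Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems, 2 (1989), pp.~303--314.

\bibitem{Hornik} K.~Hornik, M.~Stinchcombe, and H.~White, \emph{Multilayer feedforward networks are universal approximators}, Neural Networks, 2 (1989), pp.~359--366.

\bibitem{Huang} G.-B. Huang, \emph{Learning capability and storage capacity of two-hidden-layer feedforward networks}, IEEE Trans. Neural Networks, 14 (2003), pp.~274--281.

\bibitem{KCG} P.~Koiran, M.~Cosnard, and M.~Garzon, \emph{Computability with low-dimensional dynamical systems}, Theoret. Comput. Sci., 132 (1994), pp.~113--128.

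\bibitem{Kolmogorov} A.~N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR, 114 (1957), pp.~953--956.

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal., 53 (2021), pp.~5465--5506.

\bibitem{Nagler} T.~Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693, 2026.

\bibitem{SYZ19} Z.~Shen, H.~Yang, and S.~Zhang, \emph{Nonlinear approximation via compositions}, Neural Networks, 119 (2019), pp.~74--84.

\bibitem{SYZ20} Z.~Shen, H.~Yang, and S.~Zhang, \emph{Deep network approximation characterized by number of neurons}, Commun. Comput. Phys., 28 (2020), pp.~1768--1811.

\bibitem{SYZ22} Z.~Shen, H.~Yang, and S.~Zhang, \emph{Optimal approximation rate of ReLU networks in terms of width and depth}, J. Math. Pures Appl., 157 (2022), pp.~101--135; arXiv:2103.00502.

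\bibitem{Siegel} J.~W. Siegel, \emph{Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res., 24(357) (2023), pp.~1--52.

\bibitem{Yang} Y.~Yang, \emph{On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks}, Appl. Comput. Harmon. Anal., 79 (2025), 101797.

\bibitem{Yar17} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017), pp.~103--114.

\bibitem{Yar18} D.~Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, in Proceedings of the 31st Conference on Learning Theory, 2018, pp.~639--649.

\bibitem{YSJ} C.~Yun, S.~Sra, and A.~Jadbabaie, \emph{Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity}, in Advances in Neural Information Processing Systems 32, 2019.

\end{thebibliography}
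\end{document}
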